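\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,bm,enumerate,fullpage}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\ave}{ave}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bi}{{\bm{i}}}
\newcommand{\bX}{{\bm{X}}}
\newcommand{\bY}{{\bm{Y}}}
\newcommand{\bS}{{\bm{S}}}
\newcommand{\bW}{{\bm{W}}}
\newcommand{\bG}{{\bm{G}}}
\newcommand{\bV}{{\bm{V}}}
\newcommand{\bth}{{\bm{\theta}}}
\newcommand{\Xbar}{\overline{\bm{X}}}
\newcommand{\sx}{\mathsf{x}}
\newcommand{\sy}{\mathsf{y}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\nm}[1]{\| #1 \|_{\infty}}

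\begin{document}

\title{Limits of inference for high-dimensional exchangeable arrays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how well any procedure can calibrate the sup-norm error of the sample mean of a $p$-dimensional, separately or jointly exchangeable array with $K\ge2$ indices, each taking $n$ values.
First, let $p\ge n$ and consider sub-exponential arrays of scale $D$ whose H\'ajek projections are Gaussian with variances of order one. The minimax Kolmogorov risk for estimating the law of the error is of order $\min\{1,(D^2\log^3p/n)^{1/2}\}$, and the multiplier bootstrap of Chiang, Kato and Sasaki attains it. Hence no method can weaken their growth condition beyond $D^2\log^3p=o(n)$.
Second, let $p\to\infty$ with $\log p=o(n)$, and replace nondegeneracy by a small-influence condition. There is an array at which every uniformly valid critical value exceeds the true quantile, asymptotically and with at least the nominal probability, by a constant factor. The factor is $2-2^{1-K}$ under separate exchangeability, the golden ratio for dyadic data, and $2$ under joint exchangeability with $K\ge3$. These constants are optimal: uniformly valid critical values approach them simultaneously at all arrays with a prescribed mean.
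\end{abstract}

\maketitle

\section{Introduction}

Multiway clustered data and network data are commonly modeled as exchangeable arrays. When each observation has many coordinates, simultaneous inference on the mean $\bth\in\R^p$ rests on the distribution of
\[
T=\nm{\Xbar-\bth},
\]
where $\Xbar$ is the sample mean. Its quantiles are the half-widths of confidence bands, and they also set the penalty level of the Lasso. \citet{CKS}, henceforth CKS, estimate this distribution by a multiplier bootstrap. Their theory has two main restrictions. The H\'ajek projection must be nondegenerate, and the dimension must satisfy $D^2\log^7(pn)=o(n)$, where $n$ is the number of units per index and $D$ bounds the sub-exponential norms of the entries.

This paper asks how far these restrictions can be relaxed if one may use \emph{any} procedure. We obtain two answers, each with a matching upper bound.

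The first concerns the dimension. For $p\ge n$, every estimator of the law of $T$ has worst-case Kolmogorov error at least of order $\min\{1,(D^2\log^3p/n)^{1/2}\}$ under the moment conditions of CKS. This holds already for arrays whose H\'ajek projection is exactly Gaussian, and on that subclass the multiplier bootstrap attains the bound. So no higher-order correction or other resampling scheme can bring the exponent $7$ below $3$.

The second concerns nondegeneracy. We remove it, and assume only that $T$ is large compared with the coordinatewise standard errors and that no unit is influential. Then $T$ concentrates at a deterministic value, but that value cannot be estimated consistently, however slowly $p$ grows. Every uniformly valid critical value is too large, at a certain mean-zero array, by the following factor:
\[
\begin{array}{l|cc}
 & K=2 & K\ge3\\ \hline
\text{separately exchangeable} & 3/2 & 2-2^{1-K}\\
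\text{jointly exchangeable} & (1+\sqrt5)/2 & 2
\end{array}
\]
None of these constants can be increased. For any larger factor we construct a uniformly valid critical value that stays within that factor at all mean-zero arrays in the class.

Both lower bounds come from one construction. Let every row carry many independent features of two types $x_1,y_1$, and every column many features of types $x_2,y_2$. Each choice of four features defines a coordinate of the array through the form
\begin{equation}\label{eq:chsh}
g(x_1,x_2,y_1,y_2)=\tfrac12(y_1y_2+x_1y_2+y_1x_2-x_1x_2)
\end{equation}
of \citet{CHSH}. Since $2g=y_2(y_1+x_1)+x_2(y_1-x_1)$, we have $|g|\le1$ on $[-1,1]^4$. In units in which the largest feature average is $1$, the error $T$ is therefore $1$. Now give one $x_1$-feature and one $x_2$-feature a true mean just below $1$. The change is undetectable, because noise produces averages of the same size elsewhere. For a product kernel such as $x_1y_2$ it would, for the same reason, leave $T$ unchanged. In \eqref{eq:chsh}, however, the term $-x_1x_2/2$ moves from the error into the parameter and stops offsetting the other three terms. The error rises to nearly $3/2$.

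The upper bounds on the constants rest on a sign-change inequality (Lemma~\ref{lem:sign}). It says that reversing the contributions of any set of units to the Hoeffding decomposition hardly changes the expected sup-norm, whatever the order of degeneracy.

\subsection{Relation to the literature}
High-dimensional central limit theorems and bootstraps for independent data were developed by \citet{CCK13,CCK17} and sharpened by \citet{CCKK22,CCKK26}, among others. \citet{FK} show that skewness can make the error of the Gaussian approximation of order $(\log^3p/n)^{1/2}$. That result concerns one particular approximation. Our bound applies to all estimators, and its linear term has no skewness. \citet{IK} and \citet{CH} approximate the laws of high-dimensional $U$-statistics that may be degenerate.

The closest earlier result is Proposition 4.1 of \citet{Menzel}. It shows that the law of the mean of a scalar two-way array cannot be estimated uniformly consistently near degeneracy. The mechanism is an undetectable shift of a factor in a product term, and we take that idea from there. Also for scalar means, \citet{HLSW} bound the length of intervals with uniformly exact coverage. \citet{DDG} construct uniformly valid conservative tests under two-way clustering, and \citet{LeMinh} characterizes when Gaussian inference is uniformly valid for $U$-statistics of arrays. These results are for fixed dimension. Our first bound shows that impossibility reaches uniformly \emph{nondegenerate} arrays when $p$ is large. Our second covers conservative procedures and has a sharp constant. We know of no earlier lower bound over all procedures for these high-dimensional problems.

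Several tools are borrowed. Hiding a mean among many null coordinates is standard in sparse detection \citep{Ingster,DJ}. Measuring a uniformly valid interval by its length at a prescribed parameter value goes back to \citet{Pratt}; see also \citet{Low} and \citet{AK}. The sign-change inequality uses Lindeberg's method with a smooth maximum, as in \citet{Chatterjee} and \citet{CCK13}, and is related to the invariance principle of \citet{MOO}.

\subsection{Notations and organization}
Write $[n]=\{1,\dots,n\}$ and $L=\log p$, with $p\ge2$. Superscripts denote coordinates. For a real random variable $Z$, $\|Z\|_{L^q}$ is its $L^q$-norm and $\|Z\|_{\psi_1}=\inf\{s>0:\E e^{|Z|/s}\le2\}$. The Kolmogorov distance is $\rho(F,F')=\sup_t|F(t)-F'(t)|$. The order $K\ge2$ and the level $\alpha\in(0,1)$ are fixed. The constants $c,C>0$ depend only on $K$ and may change from line to line. In limits, $n\to\infty$, and $p$, $D$ and the array may depend on $n$.

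Section~\ref{sec:SE} treats separately exchangeable arrays, Section~\ref{sec:JE} treats jointly exchangeable arrays, and Section~\ref{sec:sum} summarizes. All proofs are in the Appendix.

\section{Separately exchangeable arrays}\label{sec:SE}

We use the model of CKS with equal cluster sizes and an unknown mean. The \emph{units} are the elements of $\calU=[K]\times[n]$, and the cell $\bi\in[n]^K$ consists of the units $(k,i_k)$, $k\in[K]$. Nonempty sets $B$ of units carry independent $U[0,1]$ variables $U_B$, and we observe
\begin{equation}\label{eq:SE}
\bX_\bi=\mathfrak g\big((U_{\{(k,i_k):k\in A\}})_{\varnothing\ne A\subset[K]}\big)\in\R^p,\qquad \bi\in[n]^K,
\end{equation}
for a measurable map $\mathfrak g$. Let $\bth=\E\bX_\bi$, $\Xbar=n^{-K}\sum_\bi\bX_\bi$ and $T=\nm{\Xbar-\bth}$. For a law $P$ of the array, $F_P$ is the distribution function of $T$ and $c_P$ is its $(1-\alpha)$-quantile. Estimators and critical values are arbitrary functions of the data and may be randomized.

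\begin{definition}[Honest critical value]
A sequence of critical values $\hat c$ is honest over classes $\mathcal P_n$ if $\liminf_{n}\inf_{P\in\mathcal P_n}P(T\le\hat c)\ge1-\alpha$.
\end{definition}

The multiplier bootstrap of CKS can be written as
\begin{equation}\label{eq:MB}
\bS^{MB}=n^{-K}\sum_{\bi}\sum_{k=1}^K(\xi_{k,i_k}-\bar\xi_k)\bX_\bi,
\end{equation}
where the $\xi_{k,i}$ are independent $N(0,1)$ multipliers and $\bar\xi_k=n^{-1}\sum_i\xi_{k,i}$. Let $\hat F^{MB}$ be the distribution function of $\nm{\bS^{MB}}$ given the data.

\subsection{Minimax rate for separately exchangeable arrays}
The summands of the H\'ajek projection are $\bW_{k,i_k}=\E[\bX_\bi-\bth\mid U_{\{(k,i_k)\}}]$. Let $\calG_n$ be the class of arrays \eqref{eq:SE} for which each $\bW_{k,1}$ is a Gaussian vector and
\begin{equation}\label{eq:G}
\|X_\bi^j-\theta^j\|_{\psi_1}\le D,\qquad 1\le\Var(W_{k,1}^j)\le3K\qquad\text{for all }j,k.
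\end{equation}
The moment conditions of CKS consist of the same $\psi_1$-bound, a lower bound on $\Var(W_{k,1}^j)$, and $\E|W_{k,1}^j|^{2+s}\le D^s$ for $s=1,2$. After centering, all members of $\calG_n$ satisfy them once $D$ exceeds a constant.

\begin{theorem}[Minimax rate for separately exchangeable arrays]\label{thm:rate}
Let $\delta_n=(D^2\log^3p/n)^{1/2}$. There are constants $c,C,D_0,n_0$ depending only on $K$ such that the following hold for $p\ge n\ge n_0$ and $D\ge D_0$.
\begin{enumerate}[(i)]
\item Every estimator $\hat F$ satisfies $\sup_{P\in\calG_n}\E_P\,\rho(\hat F,F_P)\ge c(\delta_n\wedge1)$.
\item The multiplier bootstrap satisfies $\sup_{P\in\calG_n}\E_P\,\rho(\hat F^{MB},F_P)\le C(\delta_n\wedge1)$.
\item If $\delta_n\to\infty$, the lower bound in (i) improves to $1/2-o(1)$. Moreover, there are $P_n\in\calG_n$ and numbers $t_n$ such that $P_n(T\le t_n)\to1$, while every $\hat c$ that is honest over $\calG_n$ satisfies $\liminf_nP_n(\hat c>t_n)\ge1-\alpha$.
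\end{enumerate}
\end{theorem}

The lower bounds pass to every larger class. Thus $D^2\log^3p=o(n)$ is necessary for uniformly consistent estimation under the conditions of CKS, and it is necessary and sufficient on $\calG_n$.

\begin{remark}[Comparison with independent data]\label{rem:K1}
For $K=1$ the class $\calG_n$ consists of Gaussian samples, and the error of the multiplier bootstrap is $O(n^{-1/2}\log p)$ for $p\ge n$; see Appendix~\ref{sec:upper}. For fixed $D\ge D_0$ and $n^{1/3}\ll\log p\ll n^{1/2}$, the law of $T$ can therefore be estimated over $\calG_n$ with one index but not with two.
\end{remark}

\subsection{Honest critical values for separately exchangeable arrays}\label{sec:honest}
We now drop nondegeneracy. Some regularity must remain, since rare unobserved values could otherwise move the mean arbitrarily. For a unit $u$, let $\Xbar^{(u)}$ be the sample mean after $u$ is replaced by a fresh unit. That is, all $U_B$ with $u\in B$ are redrawn, independently for different $u$. Put $\bm\Delta_u=\Xbar-\Xbar^{(u)}$ and
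\begin{equation}\label{eq:vw}
v=\Big(\E\max_{j\le p}\sum_{u}(\Delta_u^j)^2\Big)^{1/2},\qquad
w=\Big(L^2\sum_u\E\nm{\bm\Delta_u}^3\Big)^{1/3}.
\end{equation}
Here $v$ measures the largest jackknife-type standard error among the coordinates, and $w$ is a Lyapunov-type measure of the influence of single units. Fix a sequence $\varepsilon_n$ with
\begin{equation}\label{eq:eps}
\varepsilon_n\to0,\qquad L^{-1/2}+(L/n)^{1/6}=o(\varepsilon_n).
\end{equation}
Such a sequence exists whenever $p\to\infty$ and $\log p=o(n)$. Let $\calQ_n$ be the class of arrays \eqref{eq:SE} with finite third moments and $\E T>0$ that satisfy the small-influence condition
\begin{equation}\label{eq:Q}
v+w\le\varepsilon_n\E T.
\end{equation}
The condition is invariant under location and scale, and it does not mention the H\'ajek projection. For example, uniformly bounded arrays have $v=O(n^{-1/2})$ and $w=O((L/n)^{2/3})$, so they eventually satisfy it if $\E T$ has the usual order $(L/n)^{1/2}$. The class also contains completely degenerate arrays, such as $P_n$ below.

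\begin{theorem}[Cost of honesty for separately exchangeable arrays]\label{thm:SE}
Assume \eqref{eq:eps} and let $\kappa_K=2-2^{1-K}$.
\begin{enumerate}[(i)]
\item For large $n$ there are mean-zero arrays $P_n\in\calQ_n$ with entries in $\{-1,1\}$ such that every $\hat c$ that is honest over $\calQ_n$ satisfies
\[
\liminf_{n}P_n(\hat c\ge\kappa\,c_{P_n})\ge1-\alpha\qquad\text{for every }\kappa<\kappa_K.
\]
Honesty over the members of $\calQ_n$ with entries in $\{-1,1\}$ suffices for this conclusion.
\item Let $\kappa>\kappa_K$, let $\bth_0\in\R^p$ be nonrandom, and put $\hat c=\kappa\nm{\Xbar-\bth_0}$. Then $\inf_{P\in\calQ_n}P(T\le\hat c)\to1$, and $\hat c/c_P=\kappa+o_P(1)$ uniformly over the members of $\calQ_n$ with mean $\bth_0$.
\item Let $\eta>0$, $\bm H_k=n^{-K}\sum_\bi(-1)^{i_k}(\bX_\bi-\Xbar)$, and $\hat c=(1+\eta)\sum_{k}\nm{\bm H_k}$. Then $\inf_{P\in\calQ_n}P(T\le\hat c)\to1$, and $\hat c/c_P\le(1+\eta)K+o_P(1)$ uniformly over all of $\calQ_n$.
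\end{enumerate}
\end{theorem}

For two-way data, part (i) says that an honest band $\prod_j[\overline X^j\pm\hat c]$ must be $50\%$ too wide at a certain binary array, whatever the level. It also rules out uniformly ratio-consistent estimation of $c_P$. Indeed, $T/c_P\to1$ in probability on $\calQ_n$ (see \eqref{eq:conc}), so a slight inflation of such an estimator would be honest.

\begin{remark}[What is sharp]
Parts (i) and (ii) identify $\kappa_K$ as the optimal worst-case ratio over arrays with a prescribed mean, subject to honesty over all of $\calQ_n$. The critical value in (ii) serves to prove this and is long when $\bth$ is far from $\bth_0$. Its minimum with the critical value in (iii) is honest and obeys both upper bounds. If the ratio must be controlled at all means simultaneously, we show only that the optimal constant lies in $[\kappa_K,K]$.
\end{remark}

\begin{remark}[The center of the band]
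The lower bounds concern the error of the sample mean, and hence constant-width bands centered at $\Xbar$. They make no claim about confidence sets with other centers or shapes.
\end{remark}

\section{Jointly exchangeable arrays}\label{sec:JE}

Now the units are the nodes $\calU=[n]$. For each $\bi$ in the set $I_{n,K}$ of $K$-tuples of distinct nodes, we observe
\begin{equation}\label{eq:JE}
\bX_\bi=\mathfrak g\big((U_{\{i_k:k\in A\}})_{\varnothing\ne A\subset[K]}\big).
\end{equation}
The sample mean $\Xbar$ is the average over $I_{n,K}$, and $T$, $F_P$, $c_P$ are defined as before. The summands of the H\'ajek projection are $\bW_i=\sum_k\bm h_k(U_{\{i\}})$, where $\bm h_k(s)=\E[\bX_{(1,\dots,K)}-\bth\mid U_{\{k\}}=s]$. The multiplier bootstrap of CKS uses one $N(0,1)$ multiplier per node:
\begin{equation}\label{eq:MBJ}
\bS^{MB}=|I_{n,K}|^{-1}\sum_{\bi\in I_{n,K}}\sum_{k=1}^K(\xi_{i_k}-\bar\xi)\bX_\bi.
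\end{equation}

\subsection{Minimax rate for jointly exchangeable arrays}
Let $\calG_n^J$ be the class of arrays \eqref{eq:JE} for which $\bW_1$ is Gaussian and \eqref{eq:G} holds with $\bW_1$ in place of $\bW_{k,1}$.

\begin{theorem}[Minimax rate for jointly exchangeable arrays]\label{thm:rateJ}
Theorem~\ref{thm:rate} holds with $\calG_n^J$ in place of $\calG_n$ and with the bootstrap \eqref{eq:MBJ}.
\end{theorem}

\subsection{Honest critical values for jointly exchangeable arrays}
Let $\calQ_n^J$ be the class of arrays \eqref{eq:JE} with finite third moments and $\E T>0$ that satisfy \eqref{eq:Q}. Put $\varphi=(1+\sqrt5)/2$. For dyadic data we need one more statistic. Fix signs $\sigma_1,\dots,\sigma_n\in\{-1,1\}$ whose average $\bar\sigma$ satisfies $|\bar\sigma-1/\varphi|\le2/n$, and define
\[
\tilde\bY=\frac1{n(n-1)}\sum_{i\ne i'}\sigma_i\sigma_{i'}(\bX_{(i,i')}-\bth_0).
\]

\begin{theorem}[Cost of honesty for jointly exchangeable arrays]\label{thm:JE}
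Assume \eqref{eq:eps}. Let $\kappa_2^J=\varphi$ and $\kappa_K^J=2$ for $K\ge3$.
\begin{enumerate}[(i)]
\item For large $n$ there are mean-zero arrays $P_n\in\calQ_n^J$ with entries in $[-1,1]$ such that every $\hat c$ that is honest over $\calQ_n^J$ satisfies $\liminf_nP_n(\hat c\ge\kappa\,c_{P_n})\ge1-\alpha$ for every $\kappa<\kappa_K^J$.
\item Let $\kappa>\kappa_K^J$ and let $\bth_0\in\R^p$ be nonrandom. Put
\[
\hat c=\begin{cases}\kappa\,(\nm{\Xbar-\bth_0}\vee\nm{\tilde\bY})&\text{if }K=2,\\ \kappa\nm{\Xbar-\bth_0}&\text{if }K\ge3.\end{cases}
\]
Then $\inf_{P\in\calQ_n^J}P(T\le\hat c)\to1$, and $\hat c/c_P=\kappa+o_P(1)$ uniformly over the members of $\calQ_n^J$ with mean $\bth_0$.
\end{enumerate}
\end{theorem}

\begin{remark}[Comparison of the two models]
The rates in Theorems~\ref{thm:rate} and \ref{thm:rateJ} agree, but the constants in Theorems~\ref{thm:SE} and \ref{thm:JE} do not. In a two-way array the row and column contributions can be reversed separately, which changes the sign of the interaction term. In a dyadic array, reversing all nodes leaves that term unchanged, so fewer symmetries constrain the error.
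\end{remark}

\section{Summary}\label{sec:sum}

We have shown that both main restrictions in the theory of CKS reflect limits on all procedures. Under nondegeneracy and for $p\ge n$, the law of the sup-norm error can be estimated uniformly only if $D^2\log^3p=o(n)$. The multiplier bootstrap is rate optimal on the Gaussian-projection classes $\calG_n$ and $\calG_n^J$. Under the small-influence condition alone, honesty costs a constant factor, which we have determined exactly for arrays with a prescribed mean. The optimal factor over all means simultaneously remains open. For two-way arrays it lies between $3/2$ and $2$.

\appendix
\section*{Appendix}

\section{Sign-change inequalities for exchangeable arrays}\label{sec:sign}

This section applies to both models. For a unit $u$, let $\E_u$ integrate out all $U_B$ with $u\in B$. These conditional expectations commute, and their product is $\E$. An integrable function $\bY$ of the latent variables therefore has the Hoeffding decomposition
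\[
\bY=\sum_{B\subset\calU}\bY_B,\qquad \bY_B=\prod_{u\in B}(I-\E_u)\prod_{u\notin B}\E_u\,\bY,\qquad \bY_\varnothing=\E\bY.
\]
We say that $\bY$ has degree at most $K$ if $\bY_B=0$ whenever $|B|>K$. This holds for $\Xbar$, since $\Xbar_B=0$ unless $B$ is contained in a cell. For $t\in[-1,1]^\calU$ define
\[
\Gamma_t\bY=\prod_u\{(1-t_u)\E_u+t_uI\}\bY=\sum_B\Big(\prod_{u\in B}t_u\Big)\bY_B.
\]
A scalar $t$ stands for a constant vector. Define $\Delta_u\bY=\bY-\bY^{(u)}$, $v(\bY)$ and $w(\bY)$ as in \eqref{eq:vw}, with $\bY$ in place of $\Xbar$. Then $v$ and $w$ are seminorms that vanish on constants.

\begin{lemma}\label{lem:mult}
Let $\bY$ have degree at most $K$ and let $t\in[-1,1]^\calU$. For every norm $\|\cdot\|$ and $q\ge1$, $(\E\|\Gamma_t\bY\|^q)^{1/q}\le C(\E\|\bY\|^q)^{1/q}$. Moreover, $\E\nm{\Delta_u\Gamma_t\bY}^3\le C\E\nm{\Delta_u\bY}^3$ for each $u$, and $v(\Gamma_t\bY)\le Cv(\bY)$.
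\end{lemma}

\begin{proof}
If $t\in[0,1]^\calU$, then $\Gamma_t$ is an average of conditional expectations and hence a contraction. In general write $t=t^+-t^-$. The map $s\mapsto\Gamma_{t^++st^-}\bY$ is a polynomial of degree at most $K$. By Lagrange interpolation, its value at $s=-1$ is a fixed linear combination of its values at $0,1/K,\dots,1$. This gives the first claim.

Next regard each $U_B$, together with its redrawn copies, as a single latent variable indexed by $B$. Substituting copies commutes with every $\E_{u'}$. So $\Delta_u\bY$ has degree at most $K$, and $\Delta_u\Gamma_t\bY=\Gamma_t\Delta_u\bY$. Apply the first claim to $\Delta_u\bY$, and to the matrix $(\Delta_uY^j)_{j,u}$ with the norm $\max_j(\sum_ua_{ju}^2)^{1/2}$.
\end{proof}

\begin{lemma}[Concentration and sign changes]\label{lem:sign}
Let $\bY$ be $\R^p$-valued, of degree at most $K$, with finite third moments. Then
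\begin{enumerate}[(a)]
\item $\Var\nm\bY\le v(\bY)^2$;
\item $|\E\nm{\Gamma_\sigma\bY}-\E\nm\bY|\le Cw(\bY)$ for all $\sigma\in\{-1,1\}^\calU$;
\item $\E\nm{\Gamma_t\bY}\le\E\nm\bY+Cw(\bY)$ for all $t\in[-1,1]^\calU$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) This is the Efron--Stein argument. Let $Z=\nm\bY$. Its Hoeffding components are orthogonal, so
\[
\Var Z\le\sum_u\E(Z-\E_uZ)^2=\sum_u\E(Z-Z^{(u)})_+^2.
\]
If $j^*$ maximizes $|Y^j|$, then $(Z-Z^{(u)})_+\le|(\Delta_u\bY)^{j^*}|$ for every $u$, which gives (a).

(b) We may assume $w(\bY)>0$, since otherwise $\bY$ is constant. Let $\Phi(z)=\beta^{-1}\log\sum_j(e^{\beta z^j}+e^{-\beta z^j})$. Then $0\le\Phi(z)-\nm z\le2L/\beta$. The third derivative of $\Phi$ in direction $h$ is $\beta^2$ times the third central moment of a variable bounded by $\nm h$. Hence
\begin{equation}\label{eq:taylor}
|\Phi(z+h)-\Phi(z-h)-2\nabla\Phi(z)^Th|\le3\beta^2\nm h^3.
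\end{equation}
Pass from the all-ones vector to $\sigma$ by changing one sign at a time. Suppose that the current vector is $\bY'=\Gamma_{\sigma'}\bY$ and that the sign of $u$ is changed. Write $\bY'=z+h$ with $z=\E_u\bY'$. The next vector is $z-h$. Since $\E_uh=0$, the gradient term in \eqref{eq:taylor} has mean zero. By Jensen's inequality and Lemma~\ref{lem:mult}, $\E\nm h^3\le\E\nm{\Delta_u\bY'}^3\le C\E\nm{\Delta_u\bY}^3$. Summing over $u$ gives
\[
|\E\nm{\Gamma_\sigma\bY}-\E\nm\bY|\le2L/\beta+C\beta^2w(\bY)^3/L^2.
\]
Take $\beta=L/w(\bY)$.

(c) The vector $\Gamma_t\bY$ is the average of $\Gamma_\sigma\bY$ over independent signs with means $t_u$. Apply Jensen's inequality and (b).
\end{proof}

\section{Proofs for Section~\ref{sec:SE}}

In the constructions below, the number of coordinates is at most $p$. We repeat one coordinate to reach $p$, which does not affect $T$. The features of a unit $u$ are functions of $U_{\{u\}}$.

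\subsection{Proof of Theorem~\ref{thm:rate}(i) and (iii)}\label{sec:lower}
Let $m=\lfloor p^{1/(K+2)}\rfloor$ and $r=\sqrt{2\log m}$. By taking $n_0$ large we may assume that $m$ is large and that $cL\le r^2\le CL$.

\underline{Step 1} (construction).
Unit $(k,i)$ carries independent $N(0,1)$ features $y_{k,i}^l$, $l\in[m]$, and, if $k\le2$, further independent $N(0,1)$ features $x_{k,i}^j$, $j\in[m]$. For $b\in(0,1]$ put $\lambda=b\sqrt n/r^2$. Under $P_n$, the coordinate of $\bX_\bi$ indexed by $(j_1,j_2,l_1,\dots,l_K)\in[m]^{K+2}$ is
\begin{equation}\label{eq:array1}
\sum_{k=1}^Ky_{k,i_k}^{l_k}+\lambda\,g\big(x_{1,i_1}^{j_1},x_{2,i_2}^{j_2},y_{1,i_1}^{l_1},y_{2,i_2}^{l_2}\big),
\end{equation}
with $g$ from \eqref{eq:chsh}. Let $\gamma=2/3$. For $J\in[m]^2$, the law $Q_J$ is obtained by adding $\gamma r/\sqrt n$ to all $x_{1,i}^{J_1}$ and all $x_{2,i}^{J_2}$. In terms of the unshifted features, and with indices suppressed, a centered coordinate under $Q_J$ equals
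\begin{equation}\label{eq:centered}
\sum_ky_k+\lambda g(x_1,x_2,y_1,y_2)+s_2(y_1-x_1)+s_1(y_2-x_2),\qquad s_k=\frac{\gamma b}{2r}1\{j_k=J_k\}\in[0,\tfrac12].
\end{equation}
The term $\lambda g$ has zero H\'ajek projection. So under $P_n$ and every $Q_J$, each $\bW_{k,1}$ is Gaussian with variances in $[1,5/2]$, and the $\psi_1$-norms are at most $C_1(1+\lambda)$ with $C_1=C_1(K)$. Take $D_0\ge2C_1$. All these laws then belong to $\calG_n$ provided that
\[
b\le b_0:=\frac{Dr^2}{2C_1\sqrt n}.
\]
Note that $rb_0\ge c\delta_n$.

\underline{Step 2} (indistinguishability).
Put $\sx_k^j=(r\sqrt n)^{-1}\sum_ix_{k,i}^j$ and define $\sy_k^l$ likewise. These variables are independent $N(0,r^{-2})$. Let $Q$ be the uniform mixture of the $Q_J$. The likelihood ratio of the features under $Q$ relative to $P_n$ is
\[
\prod_{k=1}^2\frac1m\sum_{j=1}^m\exp(\gamma r^2\sx_k^j-\gamma^2r^2/2).
\]
Under $P_n$ the two factors are independent, with mean one and variance at most $e^{\gamma^2r^2}/m=m^{-1/9}$. The data are the same function of the features under both laws. Their total variation distance therefore satisfies $\mathrm{TV}(P_n,Q)\le Cm^{-1/18}$.

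\underline{Step 3} (the two maxima).
By \eqref{eq:centered}, the coordinates of $\sqrt n(\Xbar-\bth)$ under $P_n$ are
\begin{equation}\label{eq:null}
r\sum_k\sy_k^{l_k}+b\,g(\sx_1^{j_1},\sx_2^{j_2},\sy_1^{l_1},\sy_2^{l_2}),
\end{equation}
and under $Q_J$ they have the additional term
\begin{equation}\label{eq:extra}
\frac{\gamma b}2\Big[1\{j_2=J_2\}(\sy_1^{l_1}-\sx_1^{j_1})+1\{j_1=J_1\}(\sy_2^{l_2}-\sx_2^{j_2})\Big].
\end{equation}
Let $T_0$ and $T_1$ be the sup-norms of these two vectors, built from the same features, and let $F_0,F_1$ be their distribution functions. As $F_1$ does not depend on $J$, take $J=(1,1)$. By \eqref{eq:extra},
\begin{equation}\label{eq:L2}
\|T_1-T_0\|_{L^2}\le Cb.
\end{equation}
Let $M^\pm=r\sum_k\max_l(\pm\sy_k^l)$ and $M=M^+\vee M^-$. By the Gumbel limit for Gaussian maxima, there are numbers $a_m$ such that $r(M^\pm-a_m)$ are tight. Also $\max_l(\pm\sy_k^l)\to1$, $\max_{j\ne1}(\pm\sx_k^j)\to1$ and $\sx_k^1\to0$ in probability.

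Set $\epsilon=1/256$. There is thus an event $E$, not depending on $b$ and with $\Prob(E)\to1$ as $m\to\infty$, on which
\begin{equation}\label{eq:E}
|T_0-M|\le(1+\epsilon)b,\qquad T_1\ge M^++(\tfrac76-\epsilon)b,\qquad T_1\ge M^-+(1-\epsilon)b.
\end{equation}
The first bound holds because $|g|\le1$ on $[-1,1]^4$. For the second, take $j_1=j_2=1$, let each $l_k$ maximize $\sy_k^l$, and use $g(0,0,1,1)+\gamma=7/6$. For the third, let $j_k\ne1$ maximize $\sx_k^j$, let $l_k$ minimize $\sy_k^l$, and use $g(1,1,-1,-1)=-1$.

\underline{Step 4} (proof of (i)).
Take $b=b_0\wedge r^{-1}$, so that $rb\ge c(\delta_n\wedge1)$. Choose a constant $C_2$ with $\Prob(r|M-a_m|\le C_2)\ge7/8$. By symmetry, the event
\[
E'=E\cap\{M^+\ge M^-\}\cap\{r|M-a_m|\le C_2\}
\]
has probability at least $1/4$ for large $m$. Let $\Psi$ be the uniform distribution function on $[a_m\pm(C_2+3)/r]$. Its slope there is $s=r/(2C_2+6)$.

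On $E'$, \eqref{eq:E} gives $|T_0-a_m|\le(C_2+2)/r$ and $T_1\ge T_0+b/8$. Hence $\Psi(T_1)-\Psi(T_0)\ge sb/8$ on $E'$. On all of $E$ we have $T_1\ge T_0-2\epsilon b$. Using \eqref{eq:L2} on $E^c$, we obtain for large $m$
\[
\rho(F_0,F_1)\ge\int(F_0-F_1)\,d\Psi=\E[\Psi(T_1)-\Psi(T_0)]\ge sb\Big(\frac1{32}-2\epsilon-C\Prob(E^c)^{1/2}\Big)\ge\frac{sb}{64}.
\]
The Kolmogorov distance is unaffected by the scaling by $\sqrt n$. By the triangle inequality, the risk of any $\hat F$ at $P_n$ and its average risk over the $Q_J$ sum to at least $\rho(F_0,F_1)\{1-\mathrm{TV}(P_n,Q)\}$. This proves (i).

\underline{Step 5} (proof of (iii)).
Take $b=b_0\wedge1$. Then $rb\to\infty$, so $M^\pm=a_m+o_P(b)$. With $t_n=(a_m+13b/12)/\sqrt n$, \eqref{eq:E} yields $P_n(T\le t_n)\to1$ and $Q_J(T\le t_n)\to0$ uniformly in $J$. Thus $\rho(F_0,F_1)\to1$, and the last argument of Step 4 gives the bound $1/2-o(1)$. If $\hat c$ is honest, then $Q_J(\hat c>t_n)\ge1-\alpha-o(1)$ uniformly in $J$. Average over $J$ and apply Step 2. \qed

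\subsection{Proof of Theorem~\ref{thm:rate}(ii)}\label{sec:upper}
We may assume $\delta_n\le1$, so that $\log n\le L\le n^{1/3}$. Write the Hoeffding decomposition of a single observation as $\bX_\bi=\bth+\sum_{\varnothing\ne A\subset[K]}\hat\bX_{A,\bi}$, where $\hat\bX_{A,\bi}$ belongs to the units in positions $A$. Its coordinates have $\psi_1$-norm at most $2^KD$. Let $\ave_\bi$ denote the average over cells.

\underline{Step 1} (degenerate terms).
Let $d=|A|\ge2$, and let either $\pi_\bi\equiv1$ or $\pi_\bi=\xi_{k,i_k}$ for some $k\in A$. We claim that
\begin{equation}\label{eq:deg}
\Big\|\ave_\bi\pi_\bi\hat X_{A,\bi}^j\Big\|_{L^{2L}}\le CD(L/n)^{d/2}\le CDL/n.
\end{equation}
For each position in $A$, the slices of the sum along that position are independent and centered, given the multipliers and the latent variables not involving that position. We may therefore symmetrize one position at a time, as in the symmetrization lemma of CKS. Lemma~\ref{lem:tools}(b) then gives
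\[
\Big\|\sum_{\bi\in[n]^A}\pi_\bi\hat X_{A,\bi}^j\Big\|_{L^{2L}}\le CL^{d/2}\Big\|\sum_{\bi\in[n]^A}\zeta_\bi\Big\|_{L^L}^{1/2},\qquad\zeta_\bi=(\pi_\bi\hat X_{A,\bi}^j)^2.
\]
Split $[n]^A$ into $n^{d-1}$ cyclic diagonals. Each carries $n$ i.i.d.\ variables with $\|\zeta_\bi\|_{L^t}\le CD^2t^3$ for $t\ge1$. By Lemma~\ref{lem:tools}(c), the $L^L$-norm of their sum is at most
\[
CD^2\sup_{1\le t\le L}Lt^2(n/L)^{1/t}\le CD^2(n\vee eL^3)\le CD^2n.
\]
Here the supremum is attained at an endpoint, because the logarithm of the expression is convex in $\log t$. Summing over the diagonals proves \eqref{eq:deg}.

\underline{Step 2} (reduction to the linear terms).
Write $(\xi_{k,i}-\bar\xi_k)_{i\le n}=\sqrt n\,\chi_ke_k$, where $e_k$ is a unit vector and $\chi_k>0$. These are independent, and $\|\chi_k-1\|_{L^q}\le C\sqrt{q/n}$ for $q\ge1$. Put
\[
\bG=\frac1{\sqrt n}\sum_{k,i}\bW_{k,i},\qquad \bG_k^*=\sum_ie_{k,i}\bW_{k,i},\qquad\bG^*=\sum_k\bG_k^*.
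\]
Given the multipliers, $\bG_k^*$ has the law of $\bW_{k,1}$, and $\bG^*$ has the law of $\bG$. In \eqref{eq:MB} the components with $k\notin A$ cancel, so
\[
\sqrt n\bS^{MB}-\bG^*=\sum_k(\chi_k-1)\bG_k^*+\sqrt n\sum_{|A|\ge2}\sum_{k\in A}\ave_\bi(\xi_{k,i_k}-\bar\xi_k)\hat\bX_{A,\bi}.
\]
By \eqref{eq:deg}, every coordinate of this vector has $L^{2L}$-norm at most $CDL/\sqrt n$. The same holds for $\sqrt n(\Xbar-\bth)-\bG$. By Markov's inequality and a union bound, each of the two vectors has sup-norm at most $eCDL/\sqrt n$ except with probability $pe^{-2L}=1/p$.

Let $F_G$ be the distribution function of $\nm\bG$, and let $F^*$ be that of $\nm{\bG^*}$ given the latent variables. Lemma~\ref{lem:tools}(a) now yields
\begin{equation}\label{eq:reduce}
\E\rho(\hat F^{MB},F_P)\le\E\rho(F^*,F_G)+C\delta_n+2/p.
\end{equation}

\underline{Step 3} (the linear terms).
Fix an interval $H$, and write $F^*(H)$ and $F_G(H)$ for its masses. We have $\E F^*(H)=F_G(H)$. Take a second independent set of multipliers, marked by a prime. Given both sets, we may represent $(\bG_k^*,\bG_k^{*\prime})$ as $(\Sigma_k^{1/2}Z_k,\Sigma_k^{1/2}Z_k')$. Here $\Sigma_k$ is the covariance matrix of $\bW_{k,1}$, the pairs are independent over $k$, and $Z_k,Z_k'$ are standard Gaussian with cross-covariance $\langle e_k,e_k'\rangle I_p$.

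The indicator of $\{\nm{\sum_k\Sigma_k^{1/2}Z_k}\in H\}$ is an even function, so its Hermite expansion has no term of degree one. Its covariance with the primed copy is thus at most $F_G(H)\max_k\langle e_k,e_k'\rangle^2$. Since $\E\langle e_k,e_k'\rangle^2=1/(n-1)$,
\[
\Var F^*(H)\le KF_G(H)/(n-1).
\]
The function $F_G$ is continuous. For each $\ell\le\lceil\log_2n\rceil$, its quantiles split $\R$ into $2^\ell$ intervals of equal mass. The expected maximum of $|F^*(H)-F_G(H)|$ over one such partition is at most $\{K/(n-1)\}^{1/2}$. A half-line that ends at a quantile of the finest partition is a union of at most one interval from each level. By monotonicity,
\[
\E\rho(F^*,F_G)\le Cn^{-1/2}\log n+1/n\le C\delta_n.
\]
Together with \eqref{eq:reduce}, this proves (ii). \qed

For Remark~\ref{rem:K1}, note that when $K=1$ we have $\sqrt n(\Xbar-\bth)=\bG$ and $\sqrt n\bS^{MB}=\chi_1\bG^*$, with $\chi_1$ independent of $e_1$ and the data. Since $\Prob(\nm\bG>C\sqrt L)\le1/p$, Lemma~\ref{lem:tools}(a) gives $\sup_t|F_G(t/\chi_1)-F_G(t)|\le CL|\chi_1-1|+1/p$. With Step 3, the risk is at most $CL/\sqrt n$.

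\subsection{Proof of Theorem~\ref{thm:SE}(i)}\label{sec:price}
Let $m=\lfloor p^{1/(2K)}\rfloor$ and $r=\sqrt{2\log m}$. By \eqref{eq:eps}, $r\to\infty$ and $r=o(\sqrt n)$.

\underline{Step 1} (construction).
For $x,y\in\R^K$ define
\[
g_K(x,y)=2\prod_{k=1}^K\frac{x_k+y_k}2-\prod_{k=1}^Kx_k,
\]
so that $g_2$ is \eqref{eq:chsh}. On $\{-1,1\}^{2K}$ this equals $\prod_kx_k$ if $x=y$ and $-\prod_kx_k$ otherwise. Since $g_K$ is affine in each variable, $|g_K|\le1$ on $[-1,1]^{2K}$. Further, $g_K(\bm1,\bm1)=1$ and $g_K(\bm1,\bm1)-g_K(\bm1,\bm0)=\kappa_K$.

Under $P_n$, unit $(k,i)$ carries independent uniform signs $x_{k,i}^j,y_{k,i}^j$, $j\in[m]$. The coordinate of $\bX_\bi$ indexed by $(j,l)\in[m]^K\times[m]^K$ is $g_K((x_{k,i_k}^{j_k})_k,(y_{k,i_k}^{l_k})_k)\in\{-1,1\}$.

Given $\kappa<\kappa_K$, choose $\kappa'$ and $\gamma\in(0,1)$ with
\[
\kappa\vee1<\kappa'<g_K(\gamma\bm1,\bm1)-g_K(\gamma\bm1,\bm0).
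\]
For $J\in[m]^K$, the law $Q_J$ is defined like $P_n$, except that the signs $x_{k,i}^{J_k}$ have mean $h=\gamma r/\sqrt n$.

Condition \eqref{eq:Q} and the conclusion are scale invariant, so we multiply all these arrays by $(\sqrt n/r)^K$. Put $\sx_k^j=(r\sqrt n)^{-1}\sum_ix_{k,i}^j$ and define $\sy_k^l$ likewise. The coordinates of $\Xbar$ are then $g_K((\sx_k^{j_k})_k,(\sy_k^{l_k})_k)$. Those of $\bth$ are obtained by replacing each argument with its mean.

\underline{Step 2} (the two maxima).
By Lemma~\ref{lem:tools}(d), $\max_j(\pm\sx_k^j)$ and $\max_l(\pm\sy_k^l)$ tend to $1$ in probability under $P_n$. So $T\to1$ in probability and $c_{P_n}\to1$. Under $Q_J$ we have $\E\sx_k^{J_k}=\gamma$ and $\Var\sx_k^{J_k}\le r^{-2}$. Taking $j=J$ and letting each $l_k$ maximize $\sy_k^l$, we get $Q_J(T\ge\kappa')\to1$ uniformly in $J$. In particular, $\E T\ge1/2$ under all these laws for large $n$.

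\underline{Step 3} (membership in $\calQ_n$).
Let $Z=1\vee\max_{k,j}(|\sx_k^j|\vee|\sy_k^j|)$. By Hoeffding's inequality and a union bound, every moment of $Z$ is bounded uniformly over these laws. Replacing a unit moves each $\sx_k^j$ and $\sy_k^j$ by at most $2/(r\sqrt n)$. Hence
\begin{equation}\label{eq:infl}
\nm{\bm\Delta_u}\le CZ^K/(r\sqrt n)\qquad\text{for all }u.
\end{equation}
It follows that $v\le CL^{-1/2}$ and $w\le C(L/n)^{1/6}$. By \eqref{eq:eps}, $P_n$ and all $Q_J$ belong to $\calQ_n$ for large $n$.

\underline{Step 4} (indistinguishability).
Let $Q$ be the uniform mixture of the $Q_J$. The likelihood ratio of the features is $\prod_km^{-1}\sum_j\Lambda_k^j$, where $\Lambda_k^j=\prod_i(1+hx_{k,i}^j)$. Under $Q_J$, the variable $\log\Lambda_k^{J_k}$ has mean $(\gamma^2+o(1))\log m$ and variance $O(\log m)$. Fix $s\in(\gamma^2,1)$. By Chebyshev's inequality,
\[
\E_{P_n}[\Lambda_k^j1\{\Lambda_k^j>m^s\}]=Q_J(\Lambda_k^{J_k}>m^s)\to0.
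\]
Under $P_n$, the average over $j$ of the truncated variables $\Lambda_k^j1\{\Lambda_k^j\le m^s\}$ has variance at most $m^{s-1}$. So each of the $K$ independent factors of the likelihood ratio tends to $1$ in $L^1(P_n)$, and $\mathrm{TV}(P_n,Q)\to0$.

If $\hat c$ is honest, Steps 2 and 3 give $Q(\hat c\ge\kappa')\ge1-\alpha-o(1)$. The same bound then holds under $P_n$. Since $\kappa c_{P_n}\le\kappa'$ for large $n$, the proof is complete. \qed

\subsection{Proof of Theorem~\ref{thm:SE}(ii) and (iii)}\label{sec:attain}
It suffices to argue along an arbitrary sequence of laws in $\calQ_n$. Put $\bS=\Xbar-\bth$ and $\mu=\E T$. By \eqref{eq:Q}, Lemma~\ref{lem:sign}(a) and Chebyshev's inequality,
\begin{equation}\label{eq:conc}
T=\mu(1+o_P(1)),\qquad c_P=\mu(1+o(1)).
\end{equation}
For $s\in\{-1,1\}^K$, let $\Gamma_s$ assign the sign $s_k$ to all units $(k,i)$. Each nonzero component of $\Xbar$ involves at most one unit of each position $k$.

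(ii) Let $\bY=\Xbar-\bth_0$ and $\nu=\E\nm\bY$. Averaging over $s$ removes every nonconstant component, so $\E\bY=2^{-K}\sum_s\Gamma_s\bY$. Therefore
\[
\bS=(1-2^{-K})\bY-2^{-K}\sum_{s\ne\bm1}\Gamma_s\bY.
\]
Lemma~\ref{lem:sign}(b) gives $\mu\le\kappa_K\nu+Cw$, and hence $\mu\le(\kappa_K+o(1))\nu$. In particular $v=o(\nu)$, so $\nm\bY=\nu(1+o_P(1))$ by Lemma~\ref{lem:sign}(a). With \eqref{eq:conc}, this shows that the coverage tends to one. If $\bth=\bth_0$, then $\nu=\mu$ and $\hat c/c_P=\kappa+o_P(1)$.

(iii) Let $\Pi_k=\prod_i\E_{(k,i)}$ and $\bm B_k=(I-\Pi_k)\bS$. We have $\bS=\sum_k\Pi_1\cdots\Pi_{k-1}\bm B_k$. Also $\bm B_k=(\bS-\Gamma_s\bS)/2$, where $s$ reverses position $k$ only. By Jensen's inequality and Lemma~\ref{lem:sign}(b),
\[
\mu\le\sum_k\E\nm{\bm B_k}\le K\mu+Cw.
\]
Let $\sigma$ equal $(-1)^i$ at unit $(k,i)$ and $1$ at the units of other positions. Since $\Pi_k\bX_\bi$ does not depend on $i_k$,
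\[
\bm H_k=\Gamma_\sigma\bm B_k-\Big(\frac1n\sum_{i=1}^n(-1)^i\Big)\bm B_k.
\]
Lemmas~\ref{lem:mult} and \ref{lem:sign} give $\nm{\bm H_k}=\E\nm{\bm B_k}+o_P(\mu)$. Both claims follow from \eqref{eq:conc}. \qed

\section{Proofs for Section~\ref{sec:JE}}

\subsection{Proof of Theorem~\ref{thm:rateJ}}
\underline{Lower bounds}.
Let node $i$ carry all the features that the units $(1,i),\dots,(K,i)$ carry in Appendix~\ref{sec:lower}, and use \eqref{eq:array1} for $\bi\in I_{n,K}$. Then $\bW_i$ is a sum of $K$ independent Gaussian vectors with variances in $[1,5/2]$. So Steps 1 and 2 there remain valid.

In Step 3, only the average of the term $\lambda g$ in \eqref{eq:centered} changes, because the diagonal $i_1=i_2$ is omitted. Under both $P_n$ and $Q_J$, this adds to \eqref{eq:null} the same quantity
\[
\frac b{n-1}\Big\{g(\sx_1^{j_1},\sx_2^{j_2},\sy_1^{l_1},\sy_2^{l_2})-\frac1{r^2}\sum_{i=1}^ng(x_{1,i}^{j_1},x_{2,i}^{j_2},y_{1,i}^{l_1},y_{2,i}^{l_2})\Big\}.
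\]
The summands are i.i.d., centered and sub-exponential. By Bernstein's inequality and a union bound, the sum is $O_P(r\sqrt n+r^2)$ uniformly over coordinates. So the added quantity is uniformly $b\,O_P(n^{-1/2})$. Thus \eqref{eq:L2} is unchanged, and \eqref{eq:E} holds with probability tending to one. Steps 4 and 5 apply as written.

\underline{Upper bound}.
Let $d=|A|$. The average over distinct $d$-tuples is the mean, over all choices of disjoint sets $I_1,\dots,I_d\subset[n]$ of size $\lfloor n/d\rfloor$, of the averages over $I_1\times\dots\times I_d$. On such a product set, $\hat\bX_{A,\bi}$ is a completely degenerate separately exchangeable array. Step 1 of Appendix~\ref{sec:upper} and Minkowski's inequality therefore give \eqref{eq:deg}.

For $k\notin A$, the average of $\xi_{i_k}-\bar\xi$ over the nodes outside $\{i_{k'}:k'\in A\}$ is $-(n-d)^{-1}\sum_{k'\in A}(\xi_{i_{k'}}-\bar\xi)$. Inserting the Hoeffding decomposition into \eqref{eq:MBJ} thus gives
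\[
\bS^{MB}=\frac{n-K}{n-1}\cdot\frac1n\sum_i(\xi_i-\bar\xi)\bW_i+\sum_{|A|\ge2}\frac{n-K}{n-|A|}\sum_{k\in A}\ave_\bi(\xi_{i_k}-\bar\xi)\hat\bX_{A,\bi}.
\]
Steps 2 and 3 of Appendix~\ref{sec:upper} now apply with a single linear term, and with $\chi_1$ multiplied by $(n-K)/(n-1)=1+O(1/n)$. \qed

\subsection{Proof of Theorem~\ref{thm:JE}(i)}
Define a polynomial of degree at most $K$ by
\[
f(x,y)=\begin{cases}a_0(y^2-x^2)+a_1xy&\text{if }K=2,\\ x(2y^2-1)&\text{if }K\ge3,\end{cases}
\qquad a_0=\frac12+\frac1{2\sqrt5},\quad a_1=\frac2{\sqrt5}.
\]
Since $a_1^2=4a_0(1-a_0)$, we have $-x^2\le f\le y^2$ when $K=2$. Also $a_0+a_1=\varphi$. In both cases,
\[
f(0,0)=0,\qquad|f|\le1\text{ on }[-1,1]^2,\qquad f(1,1)>\tfrac12,\qquad f(1,1)-f(1,0)=\kappa_K^J.
\]

Take $m$ and $r$ as in Appendix~\ref{sec:price}. Under $P_n$, node $i$ carries independent uniform signs $x_i^j,y_i^j$, $j\in[m]$. The coordinate $(j,l)\in[m]^2$ of $\bX_\bi$ is obtained from $f$ by replacing each monomial $x^sy^{d-s}$ with
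\[
(\sqrt n/r)^d\,x_{i_1}^j\cdots x_{i_s}^j\,y_{i_{s+1}}^l\cdots y_{i_d}^l.
\]
Choose $\gamma\in(0,1)$ and $\kappa'$ with $\kappa\vee1<\kappa'<f(\gamma,1)-f(\gamma,0)$. Under $Q_J$, $J\in[m]$, the signs $x_i^J$ have mean $\gamma r/\sqrt n$. A common rescaling, which we ignore, puts all entries in $[-1,1]$. Define $\sx^j$, $\sy^l$ and $Z$ as in Appendix~\ref{sec:price}. Then $\theta^{(j,l)}=f(\E\sx^j,\E\sy^l)$.

By inclusion--exclusion over partitions of $[d]$, the sum of a product of $d$ signs over distinct indices equals the unrestricted sum plus finitely many correction terms. A correction term with $d_1$ singleton blocks and $d_2\ge1$ larger blocks has $d_1+2d_2\le d$. Its absolute value is at most $C(Zr\sqrt n)^{d_1}n^{d_2}\le CZ^d(r\sqrt n)^d/r^2$. Consequently
\[
\max_{j,l}|\overline X^{(j,l)}-f(\sx^j,\sy^l)|\le CZ^K/r^2=o_P(1).
\]
As in Step 2 of Appendix~\ref{sec:price}, it follows that $c_{P_n}\le1+o(1)$, that $Q_J(T\ge\kappa')\to1$ uniformly in $J$, and that $\E T\ge1/2$ under all these laws for large $n$.

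The terms of a monomial that contain a given node form $d$ sums over $d-1$ distinct remaining nodes. By the same expansion, each of these sums is at most $C(Zr\sqrt n)^{d-1}$ in absolute value. So \eqref{eq:infl} holds, and all the laws belong to $\calQ_n^J$ for large $n$. Step 4 of Appendix~\ref{sec:price}, with a single factor in the likelihood ratio, completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:JE}(ii)}
We argue along an arbitrary sequence of laws in $\calQ_n^J$, for which \eqref{eq:conc} again holds. Let $\bm\tau=\bth-\bth_0$ and $\bY=\Xbar-\bth_0=\bm\tau+\bS$. By Jensen's inequality, $\nm{\bm\tau}\le\E\nm\bY$, and hence $\mu\le2\E\nm\bY$. For $K\ge3$, the conclusion follows as in Appendix~\ref{sec:attain}.

Let $K=2$ and $a=1/\varphi$, so that $1-a^2=a$. Write $\bS=\bS_1+\bS_2$, where $\bS_d$ collects the components that involve $d$ nodes. Put
\begin{equation}\label{eq:V}
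\bV=a^2\bm\tau+a\bS_1+\bS_2=a^2\bm\tau+\frac{1+a}2\bS+\frac{1-a}2\Gamma_{-1}\bS.
\end{equation}
By Lemma~\ref{lem:mult}, $v(\bV)+w(\bV)\le C(v+w)=o(\mu)$. Since $\Gamma_{-a}\bY=\bm\tau-a\bS_1+a^2\bS_2$,
\[
\bV-a^2\Gamma_{-a}\bY=(a+a^3)\bS_1+(1-a^4)\bS_2=a(1+a^2)\bS.
\]
Let $\nu=\E\nm\bY\vee\E\nm\bV$. Lemma~\ref{lem:sign}(c) gives $a(1+a^2)\mu\le(1+a^2)\nu+Cw$, and hence
\begin{equation}\label{eq:golden}
\mu\le(\varphi+o(1))\nu.
\end{equation}

It remains to show that $\hat c$ estimates $\kappa\nu$. Using $\sum_{i'\ne i}\sigma_{i'}=n\bar\sigma-\sigma_i$, we find
\[
\tilde\bY=\frac{n\bar\sigma^2-1}{n-1}\bm\tau+\frac{n\bar\sigma}{n-1}\Gamma_\sigma\bS_1-\frac1{n-1}\bS_1+\Gamma_\sigma\bS_2.
\]
As $\bS_1=(\bS-\Gamma_{-1}\bS)/2$ and $|\bar\sigma-a|\le2/n$, Lemma~\ref{lem:mult} gives
\[
\E\nm{\tilde\bY-\Gamma_\sigma\bV}\le C(\nm{\bm\tau}+\mu)/n\le C\nu/n.
\]
By Lemmas~\ref{lem:mult} and \ref{lem:sign}, $\nm{\tilde\bY}=\E\nm\bV+o_P(\nu)$ and $\nm\bY=\E\nm\bY+o_P(\nu)$. Thus $\hat c=\kappa\nu(1+o_P(1))$, and the coverage tends to one by \eqref{eq:conc} and \eqref{eq:golden}.

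If $\bm\tau=\bm0$, then $\E\nm\bY=\mu$, and \eqref{eq:V} with Lemma~\ref{lem:sign}(b) gives $\E\nm\bV\le\mu+Cw$. So $\nu=\mu(1+o(1))$ and $\hat c/c_P=\kappa+o_P(1)$. \qed

\section{Technical tools}

\begin{lemma}\label{lem:tools}
\begin{enumerate}[(a)]
\item If $\bG$ is a centered Gaussian vector in $\R^p$ with variances at least $1$, then $\Prob(t<\nm\bG\le t+s)\le s(\sqrt{2\log(2p)}+2)$ for all $t\in\R$ and $s>0$.
\item If $R$ is a homogeneous multilinear form of degree $d$ in independent uniform signs, then $\|R\|_{L^q}\le(q-1)^{d/2}\|R\|_{L^2}$ for $q\ge2$.
\item There is a universal constant $C$ such that, for i.i.d.\ nonnegative $\zeta_1,\dots,\zeta_n$ and $1\le q\le n$,
\[
\Big\|\sum_{i=1}^n\zeta_i\Big\|_{L^q}\le C\sup_{1\le t\le q}\frac qt\Big(\frac nq\Big)^{1/t}\|\zeta_1\|_{L^t}.
\]
\item If $y_1,y_2,\dots$ are independent uniform signs, $r\to\infty$ and $r=o(\sqrt n)$, then for each fixed $s>0$ we have $\Prob(\sum_{i\le n}y_i>sr\sqrt n)=\exp\{-(s^2+o(1))r^2/2\}$.
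\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is Nazarov's inequality \citep[Lemma A.1]{CCK17} applied to $(\bG,-\bG)$. Part (b) is Bonami's inequality \citep[Section 3.2]{dlPG}. Part (c) is Corollary 1 of \citet{Latala}. Part (d) is the moderate deviation principle \citep[Theorem 3.7.1]{DZ}.
\end{proof}

\end{document}
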